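# Quantum-to-Classical Optimal Transport of Thermal States at Fixed Blocklength: A Doubly Exponential Law and Sphere Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garmaroudi, Pradhan and Chen showed that the quantum-to-classical Wasserstein cost of Gaussian systems can be reached at a finite communication rate, in the limit of infinite blocklength. We determine how this cost is approached when the blocklength is fixed. The source consists of $s$ thermal modes with positive mean photon numbers $N_j$. The destination is a nondegenerate circularly symmetric Gaussian distribution, which must be produced exactly. The rate is the entropy of the message given the common randomness. We prove that the least rate needed to come within $\epsilon\to0$ of the optimal quadratic cost is
$$\sum_{j=1}^s\log\frac{e\,\log(1/\epsilon)}{4\pi\theta_j}-\log\delta_{2s}+o(1),\qquad \theta_j=\frac{\operatorname{arsinh}(N_j^{-1/2})}{\sqrt{N_j+1}} .$$
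The excess cost therefore decays doubly exponentially in the rate, whereas for a classical Gaussian source it decays at most exponentially. The constant $\delta_{2s}$ depends only on the dimension. It lies between the center density of the best lattice sphere packing and the Cohn–Elkies bound. It is thus given by the $E_8$ lattice for four modes and by the Leech lattice for twelve. By a recent preprint on the planar Cohn–Elkies problem, it is given by the hexagonal lattice for one mode. At the optimal rate, $(s+o(1))\log(1/\epsilon)$ nats of common randomness are necessary and sufficient.

## 1 Introduction

### 1.1 Overview of Recent Works

In rate-limited optimal transport, a source is converted into a prescribed destination distribution through a link of limited capacity. The classical problem was studied as output-constrained lossy source coding in [2] and as information-constrained optimal transport in [3]. Garmaroudi, Pradhan and Chen [1] introduced the quantum-to-classical (QC) version, in which the encoder is a measurement. They found its rate region with the help of Winter's measurement compression [4]. For bosonic systems they used a quadratic cost of the type considered in [5, 6].

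A main finding of [1] concerns the point of least distortion. A classical Gaussian source reaches the Wasserstein distance only at infinite rate. A one-mode or isotropic quantum Gaussian source reaches it at a rate equal to its von Neumann entropy. This statement requires collective measurements on arbitrarily long blocks. For the systems studied here, the optimal transport is heterodyne detection. That measurement is extremal [9], so on a finite block it is not a mixture of measurements with discrete outcomes. This leads to our question:

*On a fixed number of modes, how fast does the transportation cost approach its optimum as the rate grows?*

The classical counterpart is high-resolution quantization. Zador's theorem [7, 8] says that the squared error of entropy-coded quantization in $\mathbb R^{2s}$ decays like $e^{-R/s}$. Its constant is the product of a factor depending on the source and a factor depending only on the dimension. We know of no previous analogue for QC transport.

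The closest quantitative work concerns constellations. Wu and Verdú [10] showed that Gauss–Hermite constellations approach Gaussian channel capacity exponentially fast in their size. Lacerda, Renes and Scholz [11] carried this over to coherent states: $m^2$ of them approximate a one-mode thermal state with $\chi^2$-error $O(e^{-cm})$. This already suggests a doubly exponential law. However, it gives neither a measurement with an exact output distribution nor a converse or an optimal constant. Classical approximation by finite Gaussian mixtures is studied in [12], and Gaussian channels with an input entropy constraint in [13].

### 1.2 Contributions

We treat thermal sources with positive photon numbers and nondegenerate circularly symmetric Gaussian destinations. Theorem 1 gives the least entropy-coded rate up to $o(1)$, for every fixed number of modes and arbitrary measurements. As in Zador's theorem, the source and the geometry contribute separate terms. Theorem 2 shows that the scheme needs exponentially more common randomness than communication. Theorem 3 relates the geometric term to sphere packing and evaluates it in the dimensions named above.

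Two constructions produce the temperature factor $\theta_j$. For achievability, we replace the lowest harmonics of a dithered lattice by frequency-modulated waves that perturb the thermal state much less. For the converse, we build photon-counting statistics whose means on coherent states are squares of Hermite functions, up to a Gaussian factor. Their positivity controls the tails of an arbitrary codebook and forces the codebook to have a spectral gap. The two constructions lead to the same ellipsoid of frequencies.

Several other ingredients are known. These are dithering [14], the role of the dual lattice in Gaussian smoothing [15], the $\chi^2$ kernel of [11], and Uhlmann's comparison of purifications [24]. The connection between cubature, packings and linear programming is also known [16, 17, 18]. The inequality in Theorem 3 is the Cohn–Elkies argument [19] applied to cubature weights.

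### 1.3 Notation

Logarithms are natural. We put $d=2s$ and identify $\mathbb C^s$ with $\mathbb R^d$. A vector $x$ has mode components $x_1,\dots,x_s$ and real coordinates $x^1,\dots,x^d$, and $\xi\cdot x$ is the real inner product. The annihilation operators are $a=(a_1,\dots,a_s)$, the coherent states are $|x\rangle$, and
$$\hat n_x=\sum_j(a_j-x_j)^\dagger(a_j-x_j).$$
We write $\mathrm{Sp}$ for the trace of a matrix and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

Let $\eta(t)=-t\log t$. For a nonnegative discrete measure $p$, we set $H(p)=\sum_x\eta(p(x))$. Differential entropy is denoted by $h$. The squared Hellinger distance is $d_H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, which is jointly convex. Positive constants $c,C$ may depend on all fixed data, but not on $\epsilon$ or on the large parameter $T$.

## 2 Gaussian Quantum Systems at Fixed Blocklength

### 2.1 System Model and Problem Formulation

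The source is the thermal state
$$\rho=\int|x\rangle\langle x|\,\gamma(x)\,dx,\qquad \gamma(x)=\prod_{j=1}^s\frac{e^{-|x_j|^2/N_j}}{\pi N_j},\qquad N_j>0 .$$
We also write $\gamma$ for the corresponding measure. The destination $\pi_Z$ is the centered circularly symmetric Gaussian distribution on $\mathbb C^s$ with covariance $\mathbb E[ZZ^\dagger]=\Sigma>0$. A block of $n$ copies is the same model with $ns$ modes.

#### 2.1.1 Distortion Measure

A transport plan is a random pair $(\hat\rho,Z)$ with $\mathbb E\hat\rho=\rho$ and $Z\sim\pi_Z$. Here $\hat\rho$ is the post-measurement reference state, and we suppress its transposition. With $Z=(Z_q+iZ_p)/\sqrt2$, the quadratic distortion of [1] is
$$D=\frac12+\frac1s\,\mathbb E\operatorname{Tr}[\hat\rho\,\hat n_Z].$$

Let $\mathsf N=\operatorname{diag}(N_j)$, and let $B>0$ be the Hermitian matrix with $B\mathsf NB=\Sigma$. Then $X=B^{-1}Z$ has distribution $\gamma$. Define
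$$D_{OT}=\frac12+\frac1s\mathrm{Sp}(\mathsf N+\Sigma-2B\mathsf N),\qquad \mathcal E=\mathbb E\operatorname{Tr}[\hat\rho\,\hat n_X].$$

**Lemma 1.** *Every plan satisfies $c\,\mathcal E\le D-D_{OT}\le C\mathcal E$, and $D_{OT}$ is the least distortion of any plan.*

*Proof.* Let $\alpha=\operatorname{Tr}[\hat\rho a]$. Expanding the squares gives
$$s(D-D_{OT})=2\,\mathrm{Sp}(B\mathsf N)-2\operatorname{Re}\mathbb E[Z^\dagger\alpha]=\mathbb E\operatorname{Tr}\big[\hat\rho\,(a-X)^\dagger B(a-X)\big].$$
Bounding $B$ by its extreme eigenvalues proves the inequalities. The heterodyne plan $\hat\rho=|X\rangle\langle X|$ has $\mathcal E=0$. ∎

We will also use the decomposition
$$\mathcal E=\mathbb E\operatorname{Tr}[\hat\rho\,\hat n_\alpha]+\mathbb E|X-\alpha|^2. \tag{1}$$

#### 2.1.2 Source Coding Scheme

**Definition 1 (Coding Scheme).** Alice and Bob share a random variable $M$, independent of the source. Given $M=m$, Alice applies a POVM $\{\Upsilon^{(m)}_l\}$ with countably many outcomes and sends the outcome $L$. Bob generates $Z$ from $(L,M)$ and private randomness, and $Z$ must have distribution exactly $\pi_Z$. All of these objects depend measurably on $m$. The plan of the scheme is $(\hat\rho_{L,M},Z)$, where
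$$p(l|m)\,\hat\rho_{l,m}=\sqrt\rho\,\Upsilon_l^{(m)}\sqrt\rho .$$
The *rate* is $H(L|M)$. We let $R(\epsilon)$ be the infimum of the rates of schemes with $D\le D_{OT}+\epsilon$.

This is the convention of entropy-coded quantization: successive blocks are measured separately, and their outcomes are compressed losslessly. Since $\rho$ is faithful, every countable decomposition of $\rho$ into positive operators arises from a POVM. We can therefore specify encoders by their ensembles.

### 2.2 Main Results: The Rate Near the Wasserstein Distance

**Definition 2 (Cubature Rule).** A *rule* consists of a full-rank lattice $\Lambda\subset\mathbb R^d$ and a probability measure $w$ on $\mathbb R^d/\Lambda$ with finitely many distinct nodes $y_i$ and weights $w_i$. Let $V(\Lambda)$ be the covolume, and set
$$\Lambda^\perp=\{\xi:\xi\cdot\Lambda\subset2\pi\mathbb Z\},\qquad \hat w(\xi)=\sum_iw_ie^{-i\xi\cdot y_i}.$$
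The rule is *exact* on a set if $\hat w$ vanishes at all nonzero points of $\Lambda^\perp$ in that set. Define
$$\delta_d=(4\pi)^{-d}\sup\big\{V(\Lambda)e^{-H(w)}:\ (\Lambda,w)\text{ is exact on }\{|\xi|<1\}\big\}.$$

Section 3 shows that $0<\delta_d<\infty$. For each mode, define $\tau_j,\beta_j,\theta_j>0$ by
$$\sinh^2\tau_j=1/N_j,\qquad\beta_j=\sinh\tau_j\cosh\tau_j,\qquad\theta_j=\tau_j\tanh\tau_j,$$
and let
$$\Phi(T)=\sum_{j=1}^s\log\frac{eT}{4\pi\theta_j}-\log\delta_{2s}.$$

**Theorem 1.** *Fix $s$, $N_1,\dots,N_s>0$ and $\Sigma>0$. As $\epsilon\to0$,*
$$R(\epsilon)=\Phi\big(\log(1/\epsilon)\big)+o(1).$$
*Equivalently, the infimum $D(R)$ of the distortions of schemes with rate at most $R$ satisfies*
$$\lim_{R\to\infty}e^{-R/s}\log\frac1{D(R)-D_{OT}}=\frac{4\pi}{e}\,\big(\delta_{2s}\,\theta_1\cdots\theta_s\big)^{1/s}.$$

**Theorem 2.** *In the same setting, the rate in Theorem 1 is attained by schemes whose common randomness, not necessarily uniform, takes at most $\epsilon^{-s-o(1)}$ values. Conversely, every scheme with discrete $M$ and $D\le D_{OT}+\epsilon$ satisfies*
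$$H(L|M)+H(M)\ge s\log(1/\epsilon)-C .$$

**Remark 1.** For a nondegenerate classical Gaussian source, the Shannon lower bound forces a rate of at least $s\log(1/\epsilon)-C$, even with unlimited common randomness. For the quantum source the same total is needed. All but $s\log\log(1/\epsilon)+O(1)$ of it can be supplied as common randomness.

Both proofs use the quadratic form
$$\mathsf q(\xi)=\sum_j\frac{\tau_j}{4\beta_j}|\xi_j|^2 .$$
We have $h(\gamma)=\sum_j\log(\pi eN_j)$ and $N_j\beta_j=\coth\tau_j$. A linear change of variables in Definition 2 therefore gives
$$\Phi(T)=h(\gamma)+\inf\big\{H(w)-\log V(\Lambda):\ (\Lambda,w)\text{ is exact on }\{\mathsf q<T\}\big\}. \tag{2}$$

### 2.3 Proof of Achievability

#### 2.3.1 A Norm for Mixtures of Coherent States

For a complex measure $\nu$, put $\sigma_\nu=\int|x\rangle\langle x|\,\nu(dx)$. Define an entire function $v_\tau:\mathbb C\to\ell^2$ by
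$$v_\tau(z)=e^{-z^2}\Big(\frac{(2\cosh\tau)^{k/2}z^k}{\sqrt{k!}}\Big)_{k\ge0},\qquad\text{so that}\qquad\log\|v_\tau(z)\|=|z|^2\cosh\tau-\operatorname{Re}z^2 .$$
Let $v(x)=\prod_j\sqrt{N_j+1}\,\bigotimes_{i=1}^dv_\tau(x^i)$, where each coordinate uses the $\tau$ of its mode. As in [11, Lemma 3],
$$|\langle x|\rho^{-1/2}|x'\rangle|^2=\prod_j(N_j+1)\,e^{-|x_j|^2-|x_j'|^2+2\cosh\tau_j\;x_j\cdot x_j'}=\langle v(x),v(x')\rangle .$$
Hence, whenever $\|v\|$ is $|\nu|$-integrable,
$$\|\nu\|_*:=\Big\|\int v\,d\nu\Big\|=\|\rho^{-1/4}\sigma_\nu\rho^{-1/4}\|_2 . \tag{3}$$
Both $\|v\|\gamma$ and $\|\nabla v\|\gamma$ have Gaussian decay, because $\cosh\tau-1<\sinh^2\tau$.

The following lemma is proved in Appendix A.1.

**Lemma 2 (Modulated Waves).** *Fix $\tau>0$. Put $\beta=\sinh\tau\cosh\tau$ and $\mathsf A(z)=v_\tau(z)e^{-z^2\sinh^2\tau}$. For each real $\xi$ with $|\xi|\ge1$ there is a function $f_\xi:\mathbb R\to\mathbb C$ such that $f_{-\xi}=\overline{f_\xi}$, $|f_\xi|\le2$, and, for all $x\in\mathbb R$ and $\kappa\in[0,1]$,*
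$$|f_\xi(x)-e^{i\xi x}|\le C\,\frac{|x|+|x|^3}{|\xi|}, \tag{4}$$
$$\Big\|\int\mathsf A(x)e^{-\kappa x^2}f_\xi(x)\,dx\Big\|\le C|\xi|\exp\Big(-\frac{\tau\xi^2}{8\beta}+C\kappa\xi^2\Big). \tag{5}$$
*With $e^{i\xi x}$ in place of $f_\xi$, the left side of (5) is at most $Ce^{-c\xi^2}$ for every real $\xi$.*

#### 2.3.2 Codebook Construction

Fix $\iota>0$ and a rule within $\iota$ of the infimum in (2) for $T=1$. For large $T$, scale this rule by $T^{-1/2}$. The resulting rule $(\Lambda,w)$, with covolume $V$, is exact on $\{\mathsf q<T\}$ and satisfies
$$h(\gamma)+H(w)-\log V\le\Phi(T)+\iota. \tag{6}$$
For a dither $u\in\mathbb R^d/\Lambda$, let $\Pi_u$ be the periodic measure with mass $Vw_i$ at each point of $u+y_i+\Lambda$. By Poisson summation,
$$\Pi_u=\sum_{\xi\in\Lambda^\perp}\hat w(\xi)e^{i\xi\cdot(x-u)} .$$

**Correcting the lowest harmonics.** Let $A$ be a large constant, and let $\Xi=\{\xi\in\Lambda^\perp:T\le\mathsf q(\xi)\le AT\}$. This is $\sqrt T$ times a fixed finite set. In particular, each coordinate of a vector in $\Xi$ is either zero or of order $\sqrt T$. With the convention $f_0=1$, put
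$$F_\xi(x)=\prod_{i=1}^d f_{\xi^i}(x^i),\qquad J_u(x)=\sum_{\xi\in\Xi}\hat w(\xi)e^{-i\xi\cdot u}\big(F_\xi(x)-e^{i\xi\cdot x}\big).$$
The function $J_u$ is real. Set $\kappa=T^{-1/8}$ and $\chi(x)=(1-\kappa)e^{-\kappa|x|^2}$, and define
$$\mu_u=\mu_u'+\mu_u'',\qquad\mu'_u=\chi\gamma\,\Pi_u,\qquad\mu''_u=(1-\chi+\chi J_u)\,\gamma .$$

By (4), $|\chi J_u|\le C\kappa^{-3/2}T^{-1/2}\le\kappa\le1-\chi$. Thus $0\le\mu_u''\le2\gamma$, and $\mu''_u$ has mass $O(\kappa)$. When $u$ is uniform, $\Pi_u$ averages to Lebesgue measure and $J_u$ averages to zero. Therefore $\mu_u$ averages to $\gamma$.

Exactness of the rule gives
$$\mu_u-\gamma=\chi\gamma\Big[\sum_{\xi\in\Xi}\hat w(\xi)e^{-i\xi\cdot u}F_\xi+\sum_{\xi\in\Lambda^\perp,\ \mathsf q(\xi)>AT}\hat w(\xi)e^{i\xi\cdot(x-u)}\Big].$$
The norm (3) of each term factorizes over the real coordinates. By (5), a term of the first sum has norm at most $e^{-\mathsf q(\xi)/2+O(T^{7/8})}$. By the last assertion of Lemma 2, the second sum contributes $O(e^{-T})$ if $A$ is large. So, uniformly in $u$,
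$$\|\mu_u-\gamma\|_*\le e^{-T/2+O(T^{7/8})}. \tag{7}$$

The entropy of the atomic part is a combination of Riemann sums:
$$H(\mu_u')=\sum_iw_i\,V\sum_{x\in u+y_i+\Lambda}\Big[\chi(x)\gamma(x)\log\frac1{Vw_i}+\eta\big(\chi(x)\gamma(x)\big)\Big].$$
Here $V\sum\chi\gamma=1+O(\kappa)$, $V\sum\eta(\chi\gamma)\to h(\gamma)$, and $\log V=O(\log T)$. By (6), $H(\mu'_u)\le\Phi(T)+\iota+o(1)$ uniformly in $u$.

**Making the codebooks finite.** Partition the cube $\mathcal K=[-A\sqrt T,A\sqrt T]^d$ into congruent cubic cells with side between $\frac12e^{-T/2}$ and $e^{-T/2}$. The set $\mathcal G$ of their centers has at most $CT^se^{sT}$ points. For a measure $\nu$, let $[\nu]$ assign to each center the mass of its cell. For large $A$, the Gaussian decay of $\|v\|\gamma$ and $\|\nabla v\|\gamma$ gives
$$\|[\mu_u]-\mu_u\|_*\le Ce^{-T/2},\qquad\gamma(\mathcal K^c)\le e^{-T}.$$

The components of $v(x)$ of total degree greater than $k_0$ have squared norm at most
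$$C\sum_{k>k_0}\frac{(C|x|^2)^k}{k!}\le Ce^{-k_0+eC|x|^2}.$$
Choose $k_0=O(T)$ so that this is at most $e^{-T}$ on $\mathcal K$.

Consider the nonnegative measures on $\mathcal G$ that have the same mass as $[\mu''_u]$ and the same integrals of all components of $v$ of degree at most $k_0$. They form a polytope with $O(T^d)$ equality constraints, so each vertex has $O(T^d)$ atoms. A vertex has mass $O(\kappa)$, and hence entropy $O(\kappa\log T)=o(1)$.

Let $\mathcal S$ be the set of all measures $[\mu_u']+\nu$, where $u$ is arbitrary and $\nu$ is a vertex of its polytope. By (7) and the subadditivity of $\eta$, every $p\in\mathcal S$ satisfies
$$|\operatorname{supp}p|\le CT^d,\qquad\|p-\gamma\|_*\le\Delta:=e^{-T/2+CT^{7/8}},\qquad H(p)\le\Phi(T)+\iota+o(1). \tag{8}$$

Each $[\mu_u]$ lies in the convex hull of $\mathcal S\subset\mathbb R^{\mathcal G}$. The dimension is finite, so their average $[\gamma]$ lies there too. By Carathéodory's theorem, there are a random variable $M$ with at most $|\mathcal G|+1$ values and measures $p^{(m)}\in\mathcal S$ such that
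$$\mathbb E\,p^{(M)}=[\gamma]. \tag{9}$$
This $M$ is the common randomness.

#### 2.3.3 Encoder Construction

The next lemma, proved in Appendix A.2, turns each codebook into a measurement.

**Lemma 3.** *Let $p$ have positive masses $p_l$ at finitely many points $x_{(l)}\in\mathcal K$. Suppose that $\|p-\gamma\|_*\le\Delta$, where $e^{-T/2}\le\Delta\le1$. Then there is an ensemble $\rho=\sum_lp_l'\hat\rho_l$ with*
$$d_H^2(p',p)\le\Delta^2,\qquad\sum_lp'_l\operatorname{Tr}[\hat\rho_l\,\hat n_{x_{(l)}}]\le CT\Delta^2 .$$

Given $M=m$, Alice measures the ensemble obtained from $p^{(m)}$. There are polynomially many outcomes and $\Delta$ is exponentially small, so $H(p')=H(p)+o(1)$. By (8),
$$H(L|M)\le\Phi(T)+\iota+o(1). \tag{10}$$

#### 2.3.4 Exactly Satisfying the Output Distribution

Let $X_0\in\mathcal G$ be the codeword selected by $(L,M)$. By (9) and joint convexity, its distribution is within squared Hellinger distance $\Delta^2$ of $[\gamma]$.

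Bob first draws $X_1$ from $\gamma$ conditioned on the cell of $X_0$. The distribution of $X_1$ has the form $f^2\gamma$, with $f\ge0$ and
$$\int(f-1)^2d\gamma\le\Delta^2+\gamma(\mathcal K^c)\le2\Delta^2 .$$
Every cell has $\gamma$-measure at least $e^{-CT}$, so $f\le e^{CT}$. Taylor's formula at $t=1$ gives
$$t^2\log t^2-t^2+1\le(2+2\log_+t)(t-1)^2 .$$
The relative entropy of $f^2\gamma$ with respect to $\gamma$ is therefore at most $CT\Delta^2$.

Talagrand's inequality [23] bounds the squared Wasserstein distance to $\gamma$ by $\max_jN_j$ times this relative entropy. Bob can thus generate $X\sim\gamma$ from $X_1$ with $\mathbb E|X-X_1|^2\le CT\Delta^2$. He outputs $Z=BX$, which has distribution exactly $\pi_Z$.

We have $\hat n_x\le2\hat n_{x'}+2|x-x'|^2$ and $|X_1-X_0|^2\le Ce^{-T}$. Lemma 3 then yields
$$\mathcal E\le CT\Delta^2=e^{-T+O(T^{7/8})}.$$
Take $T=\log(1/\epsilon)+(\log(1/\epsilon))^{9/10}$. By Lemma 1, $D\le D_{OT}+\epsilon$ for small $\epsilon$. By (10), the rate is at most $\Phi(\log(1/\epsilon))+\iota+o(1)$. Moreover, $M$ takes at most $\epsilon^{-s-o(1)}$ values. Letting $\iota\to0$ sufficiently slowly proves the achievability parts of Theorems 1 and 2. ∎

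### 2.4 Proof of the Converse

#### 2.4.1 Reduction to Photon Counting

For $y\in\mathbb C^s$, measure the commuting observables $(a_j-y_j)^\dagger(a_j-y_j)$. On the state $|x\rangle$, the outcomes are independent Poisson variables with means $|x_j-y_j|^2$. Let $P^y_\mu$ be their joint distribution on the state $\sigma_\mu$. Call a discrete probability measure $\mu$ *$T$-accurate* if
$$d_H^2(P_\mu^y,P^y_\gamma)\le e^{-T}\qquad\text{for all }y .$$

**Proposition 1.** *Every $T$-accurate $\mu$ satisfies $H(\mu)\ge\Phi(T)-o(1)$ as $T\to\infty$, uniformly in $\mu$.*

We first deduce the converses. Consider a scheme with $D\le D_{OT}+\epsilon$, so that $\mathcal E\le C\epsilon$. Put
$$\alpha_{l,m}=\operatorname{Tr}[\hat\rho_{l,m}a],\qquad e_{l,m}=\operatorname{Tr}[\hat\rho_{l,m}\hat n_{\alpha_{l,m}}].$$
Let $\mu_m$ be the distribution of $\alpha_{L,m}$ given $M=m$. Then $H(\mu_m)\le H(L|M=m)$.

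Since $\hat n_\alpha\ge1-|\alpha\rangle\langle\alpha|$, the fidelity of $\hat\rho_{l,m}$ with $|\alpha_{l,m}\rangle$ is at least $1-e_{l,m}$. Measurement does not decrease fidelity. The outcome distributions of any measurement on these two states are therefore within squared Hellinger distance $2e_{l,m}$. By joint convexity,
$$d_H^2(P^y_{\mu_m},P^y_\gamma)\le2\sum_lp(l|m)\,e_{l,m}\qquad\text{for all }y .$$

By (1), the right side has mean at most $C\epsilon$. Put $T_0=\log(1/\epsilon)$ and $T=T_0-\log(CT_0)$. Markov's inequality shows that $\mu_M$ is $T$-accurate with probability at least $1-1/T_0$. Proposition 1 gives
$$H(L|M)\ge(1-1/T_0)\big(\Phi(T)-o(1)\big)=\Phi(T_0)-o(1),$$
which is the converse of Theorem 1.

For Theorem 2, equation (1) also gives $\mathbb E|X-\alpha_{L,M}|^2\le C\epsilon$. Hence
$$H(L,M)\ge I(X;\alpha_{L,M})\ge h(\gamma)-s\log(\pi eC\epsilon/s).$$
It remains to prove Proposition 1.

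#### 2.4.2 The Spectral Gap of a Codebook

Let $\psi_k$ be the orthonormal Hermite functions. Put $g_k(t)=\sqrt\pi\,\psi_k(\sqrt t)^2\ge0$ and $g_{-1}=0$. Mehler's formula states that
$$G(\omega,t):=\sum_{k\ge0}g_k(t)\,\omega^k=(1-\omega^2)^{-1/2}\exp\Big(-t\,\frac{1-\omega}{1+\omega}\Big),\qquad|\omega|<1. \tag{11}$$
Taking $\omega=1-1/(k+2)$ shows that $g_k\le C\sqrt{k+1}$.

The next lemma, proved in Appendix A.3, bounds the tail of this series by three of its nonnegative coefficients.

**Lemma 4.** *For $t\ge0$, $0<\varrho<1$ and every integer $m\ge0$,*
$$\Big|\sum_{k>m}g_k(t)(-\varrho)^k\Big|\le\frac{3\varrho^m}{(1-\varrho)^{5/2}}\,\big(g_{m-1}+g_m+g_{m+1}\big)(t).$$

**Lemma 5 (Spectral Gap).** *Fix $b\in(0,1)$ and constants $A$ and $(C_k)$. Let $\mu$ be $T$-accurate. Let $f$ be smooth and supported in $\{|x|\le2\sqrt{\log T}\}$, with $\|\partial^kf\|_\infty\le C_kT^{A+|k|/4}$ for every multi-index $k$. Then for every $K$, uniformly in $\mu$ and $f$,*
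$$\sup_{\mathsf q(\xi)\le bT}\Big|\int f(x)\,e^{i\xi\cdot x}\,(\mu-\gamma)(dx)\Big|=O(T^{-K}).$$

*Proof.* Choose $b<b_1<b_2<1$. Take $N_j'>N_j$, and let $\tau_j',\beta_j',\mathsf q'$ be the associated quantities. We choose $N'_j$ so close to $N_j$ that $\mathsf q'\le(b_2/b_1)\,\mathsf q$.

*Step 1: nonnegative test functions.* Fix $y$ and write $t_j=|x_j-y_j|^2$. For $k\in\mathbb Z_{\ge0}^s$, set
$$U_k(x)=\prod_je^{t_j/N_j'}\,g_{k_j}(\beta_j't_j)\ge0 .$$
By (11),
$$\sum_kU_k(x)\,\omega^k=\prod_j\frac{e^{(z_j(\omega_j)-1)t_j}}{\sqrt{1-\omega_j^2}},\qquad z_j(\omega)=\cosh\tau_j'\;\frac{e^{-\tau_j'}+e^{\tau_j'}\omega}{1+\omega}. \tag{12}$$
A Poisson variable $n$ with mean $t$ has $\mathbb Ez^n=e^{(z-1)t}$. Thus $U_k(x)$ is the mean, on the state $|x\rangle$, of the counting statistic
$$O_k(n)=\text{coefficient of }\omega^k\text{ in }\prod_j(1-\omega_j^2)^{-1/2}z_j(\omega_j)^{n_j}.$$

The Möbius map $z_j$ sends the circle $|\omega|=e^{-\tau_j'}$ to the circle $|z|=\cosh\tau'_j$. It sends the circle $|\omega|=e^{-2\tau'_j}$ to the circle with diameter $[0,1]$. Cauchy's estimates on these circles give
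$$|O_k(n)|\le Ce^{\tau'\cdot k}\prod_j(\cosh\tau_j')^{n_j},\qquad|O_k(n)|\le Ce^{2\tau'\cdot k}. \tag{13}$$
Because $N_j'>N_j$, there is a constant $\kappa_0>0$ such that
$$\sum_nP^y_\gamma(n)\prod_j(\cosh\tau'_j)^{2n_j}=\int\prod_je^{t_j/N_j'}\,d\gamma\le Ce^{\kappa_0|y|^2}. \tag{14}$$

For any distributions $P$ and $Q$, the identity $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$ implies
$$\Big|\sum O\,(Q-P)\Big|\le2d_H(P,Q)\Big(\sum|O|^2P\Big)^{1/2}+d_H^2(P,Q)\,\|O\|_\infty .$$
Let $\mathcal I=\{k:\tau'\cdot k\le T/2+\max_j\tau'_j\}$, a set of size $O(T^s)$. For $k\in\mathcal I$, equations (13) and (14) yield
$$\Big|\int U_k\,d(\mu-\gamma)\Big|\le Ce^{\kappa_0|y|^2}e^{\tau'\cdot k-T/2}. \tag{15}$$
Together with (14) and the bound on $g_k$, this gives
$$\int U_k\,d(\mu+\gamma)\le T^Ce^{\kappa_0|y|^2}\qquad(k\in\mathcal I). \tag{16}$$

*Step 2: narrow Gaussians.* Put $\lambda=T^{-1/2}$, $\varrho_j=e^{-\lambda\tau_j'}$ and $\omega_j=-\varrho_j$. We claim that, pointwise in $x$,
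$$\Big|\sum_{\tau'\cdot k>T/2}U_k\,\omega^k\Big|\le T^Ce^{-\lambda T/2}\sum_{k\in\mathcal I}U_k . \tag{17}$$

To see this, group the indices by the first $i$ for which $\sum_{j\le i}\tau'_jk_j>T/2$, and by $k_1,\dots,k_{i-1}$. Within a group, $k_i$ ranges over the integers greater than
$$m=\Big\lfloor\Big(T/2-\sum_{j<i}\tau_j'k_j\Big)\Big/\tau'_i\Big\rfloor,$$
and the later indices are unrestricted. Apply Lemma 4 to the sum over $k_i$. Bound each later sum by $G(-\varrho_j,t)\le(1-\varrho_j)^{-1/2}g_0(t)$. Since $\varrho_i^m\prod_{j<i}\varrho_j^{k_j}\le Ce^{-\lambda T/2}$ and $1-\varrho_j\ge c\lambda$, this proves (17).

Now integrate (12) against $\mu-\gamma$. A term with $\tau'\cdot k\le T/2$ is bounded by (15), because
$$|\omega^k|\,e^{\tau'\cdot k-T/2}=e^{(1-\lambda)\tau'\cdot k-T/2}\le e^{-\lambda T/2}.$$
The sum of the other terms is bounded by (17) and (16). We obtain, for every $y$,
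$$\Big|\int e^{-\sum_j\zeta_j|x_j-y_j|^2}(\mu-\gamma)(dx)\Big|\le T^Ce^{\kappa_0|y|^2-\lambda T/2}, \tag{18}$$
where
$$\zeta_j=\beta_j'\coth\frac{\lambda\tau_j'}2-\frac1{N_j'}=\frac{2\beta_j'}{\lambda\tau_j'}+O(1).$$

*Step 3: Fourier transform.* Let $\mathsf q(\xi)\le b_1T$. Put $\kappa_1=\kappa_0+1$ and $\xi_j'=(1+\kappa_1/\zeta_j)\xi_j$. A Gaussian integration gives
$$\int e^{-\sum_j\zeta_j|x_j-y_j|^2}e^{-\kappa_1|y|^2+i\xi'\cdot y}dy=W(x)\,e^{i\xi\cdot x}\prod_j\frac{\pi}{\zeta_j+\kappa_1}\exp\Big(-\frac{(\zeta_j+\kappa_1)|\xi_j|^2}{4\zeta_j^2}\Big),$$
where $W(x)=\exp\big(-\sum_j\frac{\kappa_1\zeta_j}{\kappa_1+\zeta_j}|x_j|^2\big)$. The exponents in the product add up to $-\lambda\mathsf q'(\xi)/2+O(1)$, and $\mathsf q'(\xi)\le b_2T$. Hence (18) implies
$$\Big|\int W(x)\,e^{i\xi\cdot x}(\mu-\gamma)(dx)\Big|\le T^Ce^{-(1-b_2)\sqrt T/2}\qquad\text{if }\mathsf q(\xi)\le b_1T. \tag{19}$$
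For all other $\xi$, the left side is at most $2$.

Finally, write $f=\tilde fW$. On the support of $f$ we have $1/W\le T^C$, so $\tilde f$ obeys the same type of derivative bounds as $f$. Its Fourier transform at $\xi''$ is therefore at most $C_k'T^{A'}(1+|\xi''|T^{-1/4})^{-k}$ for every $k$, with $A'$ independent of $k$. Insert the Fourier inversion formula for $\tilde f$. If $\mathsf q(\xi)\le bT$ and $|\xi''|\le c\sqrt T$, then (19) applies at $\xi+\xi''$. The remaining frequencies contribute $O(T^{-K})$. ∎

#### 2.4.3 Rate Inequality

*Proof of Proposition 1.* We show that the part of $\mu$ in each small window is nearly a cubature rule.

Fix $b\in(0,1)$. Let $\phi$ be the indicator of the unit cube convolved with a narrow, smooth, compactly supported probability density. Then $0\le\phi\le1$ and $\int\phi=1$, and the Fourier transform of $\phi$ vanishes on $2\pi\mathbb Z^d\setminus\{0\}$. The number $\iota=\int\eta(\phi)$ can be made arbitrarily small.

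Put $\ell=T^{-1/4}$, and define
$$\phi_y(x)=\phi\Big(\frac{x-y}{\ell}\Big),\qquad\mathsf m(y)=\ell^{-d}\int\phi_y\,d\mu,\qquad w^y=\frac{\phi_y\,\mu}{\ell^d\,\mathsf m(y)} .$$
Integrating the identity $\eta(p\phi_y)=\phi_y\,\eta(p)+p\,\eta(\phi_y)$ over $y$, for each atom of $\mu$, gives
$$H(\mu)+\iota=\ell^{-d}\int H(\phi_y\mu)\,dy=\int\mathsf m(y)\big[H(w^y)-d\log\ell-\log\mathsf m(y)\big]dy . \tag{20}$$
The integrand is nonnegative, so we may restrict to $|y|\le\sqrt{\log T}$. All estimates below are uniform in such $y$.

Apply Lemma 5 to $f=\ell^{-d}\phi_y/\gamma$. The measure $\nu=f\mu$ then satisfies
$$\hat\nu(\xi):=\int e^{-i\xi\cdot x}d\nu=\mathbf 1_{\xi=0}+O(T^{-K})\qquad\text{for }\xi\in\tfrac{2\pi}\ell\mathbb Z^d,\ \ \mathsf q(\xi)\le bT, \tag{21}$$
where we take $K=d+2$. On the support of $\phi_y$ we have $\gamma(x)=\gamma(y)(1+O(T^{-1/5}))$. The case $\xi=0$ of (21) therefore gives
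$$\mathsf m(y)=\gamma(y)\big(1+O(T^{-1/5})\big). \tag{22}$$
It also shows that each atom of $\nu$ is $1+O(T^{-1/5})$ times the corresponding atom of $w^y$.

Discard all but finitely many atoms of $\nu$, losing mass at most $T^{-K}$, and reduce the rest modulo $\ell\mathbb Z^d$. Equation (21) still holds. Let $n=\lceil T\rceil$. At each point $x$ of the grid $\frac\ell n\mathbb Z^d/\ell\mathbb Z^d$, add the mass
$$n^{-d}\Big(\frac1T-\sum_{\xi\in\frac{2\pi}{\ell}\mathbb Z^d,\ 0<\mathsf q(\xi)\le bT}\hat\nu(\xi)\,e^{i\xi\cdot x}\Big).$$
The sum is real and has $O(T^{d/4})$ terms. By (21), the added masses are positive, and their total is $O(1/T)$. The integer frequencies $\ell\xi/2\pi$ have size $O(T^{1/4})$, so they are distinct modulo $n$. The added measure thus cancels $\hat\nu(\xi)$ exactly at each of these frequencies.

After normalization we have a rule with lattice $\ell\mathbb Z^d$ that is exact on $\{\mathsf q<bT\}$. By subadditivity of $\eta$, its entropy is at most $(1+O(T^{-1/5}))H(w^y)+o(1)$. By (2), its entropy is at least $\Phi(bT)-h(\gamma)+d\log\ell$, which is $O(\log T)$. Consequently,
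$$H(w^y)-d\log\ell\ge\Phi(bT)-h(\gamma)-o(1).$$

Substitute this and (22) into (20). The region $|y|>\sqrt{\log T}$ has $\gamma$-measure $O(T^{-c})$, so
$$H(\mu)+\iota\ge\Phi(bT)-o(1)=\Phi(T)+s\log b-o(1).$$
Letting $b\to1$ and $\iota\to0$ proves the proposition, and with it Theorems 1 and 2. ∎

## 3 Evaluation of the Geometric Constant

The center density of a lattice packing with minimal distance $r$ and covolume $V$ is $(r/2)^d/V$. Let $\delta_d^{\rm lat}$ be its maximum over lattices in $\mathbb R^d$. The Cohn–Elkies bound [19] is
$$\delta_d^{\rm LP}=\inf_F\frac{F(0)}{2^d\,\hat F(0)},\qquad\hat F(x)=\int F(\xi)\,e^{-i\xi\cdot x}d\xi .$$
The infimum is over real even Schwartz functions with $F(\xi)\le0$ for $|\xi|\ge1$, $\hat F\ge0$ and $\hat F(0)>0$.

**Theorem 3.** *For every $d$, $\ \delta_d^{\rm lat}\le\delta_d\le\delta_d^{\rm LP}$.*

*Proof.* A rule with one node has zero entropy. It is exact on the open unit ball if $\Lambda^\perp$ has minimal distance $1$. Since $V(\Lambda)V(\Lambda^\perp)=(2\pi)^d$, the quantity $(4\pi)^{-d}V(\Lambda)$ is then the center density of $\Lambda^\perp$. This gives the lower bound.

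For any rule exact on the open unit ball and any admissible $F$, Poisson summation gives
$$F(0)\ge\sum_{\xi\in\Lambda^\perp}F(\xi)|\hat w(\xi)|^2=\frac{V(\Lambda)}{(2\pi)^d}\sum_{i,i'}w_iw_{i'}\sum_{x\in\Lambda}\hat F(y_i-y_{i'}+x)\ge\frac{V(\Lambda)}{(2\pi)^d}\hat F(0)\sum_iw_i^2 .$$
Jensen's inequality gives $\sum_iw_i^2\ge e^{-H(w)}$, and the upper bound follows. ∎

Viazovska [20] proved that $\delta_8^{\rm lat}=\delta_8^{\rm LP}=1/16$. Cohn, Kumar, Miller, Radchenko and Viazovska [21] proved that $\delta_{24}^{\rm lat}=\delta_{24}^{\rm LP}=1$. The equality $\delta_2^{\rm LP}=\delta_2^{\rm lat}=1/\sqrt{12}$ is the main result of the computer-assisted preprint [22]. We use [22] only for the lower bound on the rate in the first row below.

**Corollary 1.** *Under the assumptions of Theorem 1, the rates for one, four and twelve modes are as follows.*

| Modes | Lattice | $R(\epsilon)$ up to $o(1)$ |
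|---|---|---|
| $1$ | hexagonal | $\displaystyle\log\frac{\sqrt3\,e\log(1/\epsilon)}{2\pi\theta_1}$ |
| $4$ | $E_8$ | $\displaystyle\sum_{j=1}^4\log\frac{e\log(1/\epsilon)}{2\pi\theta_j}$ |
| $12$ | Leech | $\displaystyle\sum_{j=1}^{12}\log\frac{e\log(1/\epsilon)}{4\pi\theta_j}$ |

**Remark 2.** Take a memoryless thermal source and an IID circularly symmetric Gaussian destination, and let $\epsilon\to0$. Measuring twelve modes at a time instead of four saves exactly one bit per mode, at every positive temperature.

## 4 Conclusion

We determined the high-resolution behavior of QC optimal transport from a fixed number of thermal modes to a circularly symmetric Gaussian distribution. With common randomness, the excess cost is doubly exponentially small in the entropy-coded rate. The exponent is an explicit function of the temperatures multiplied by a constant of the dimension, which sphere packing bounds on both sides.

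We have not evaluated $\delta_{2s}$ for other values of $s$, and our error terms are not uniform in $s$. Uniform estimates would connect Theorem 1 with the finite rate found in [1] at infinite blocklength. Squeezed sources and fixed-length messages are also not covered.

## Appendix A: Proof of Useful Lemmas

### A.1 Proof of Lemma 2

We have
$$\log\|\mathsf A(z)\|=|z|^2\cosh\tau-\operatorname{Re}(z^2)\cosh^2\tau . \tag{23}$$
For $z=x+iy$ this is at most $-cx^2+Cy^2$. Shifting the line of integration to $y=c'\xi$, with $c'$ small, proves the assertion about $e^{i\xi x}$.

It suffices to construct $f_\xi$ for $\xi\ge1$. Put $r=\xi/(2\beta)$ and $n_*=\beta r^2=\xi^2/(4\beta)$. For an integer $n\in[n_*,n_*+4)$, define
$$\varphi_n(t)=nt-\frac{n_*}2\sin2t,\qquad S_n(r\cos t)=\sin\varphi_n(t)\quad(0\le t\le\pi),$$
and let $S_n=0$ outside $[-r,r]$. For $x=r\cos t$,
$$\varphi_n(t)=\frac{n\pi}2-n\arcsin\frac xr-n_*\frac xr\sqrt{1-\frac{x^2}{r^2}}=\frac{n\pi}2-\xi x+O\Big(\frac{|x|+|x|^3}\xi\Big).$$
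Choose $n_1\equiv1$ and $n_2\equiv2$ modulo $4$ in the allowed range, and put $f_\xi=S_{n_1}+iS_{n_2}$. This gives (4) for $|x|\le r$. For $|x|>r$ the error is $1\le|x|/r$.

Let $\mathsf A_\kappa(z)=\mathsf A(z)e^{-\kappa z^2}$. Since $\varphi_n$ is odd,
$$\int\mathsf A_\kappa(x)S_n(x)\,dx=\frac r{2i}\int_{-\pi}^\pi\mathsf A_\kappa(r\cos t)\,e^{i\varphi_n(t)}\sin t\,dt .$$
The integrand is entire and $2\pi$-periodic, so we may replace $t$ by $t+i\tau/2$. The point $z=r\cos(t+i\tau/2)$ satisfies
$$\operatorname{Re}z^2=\tfrac{r^2}2(1+\cosh\tau\cos2t),\qquad|z|^2=\tfrac{r^2}2(\cosh\tau+\cos2t).$$
Using (23), we find
$$\log\|\mathsf A(z)\|=-\frac{n_*}2\sinh\tau\cos2t,\qquad\log\big|e^{i\varphi_n(t+i\tau/2)}\big|=-\frac{n\tau}2+\frac{n_*}2\sinh\tau\cos2t .$$
The terms depending on $t$ cancel. Also, $|e^{-\kappa z^2}|\le e^{C\kappa\xi^2}$. The integral therefore has norm at most $Cr\,e^{-n_*\tau/2+C\kappa\xi^2}$, which is (5). ∎

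### A.2 Proof of Lemma 3

Let $\rho_k$ be the eigenvalues of $\rho$. In its eigenbasis, define the Hermitian operator
$$Y_{kk'}=\frac{(\sigma_p-\rho)_{kk'}}{\sqrt{\rho_k}+\sqrt{\rho_{k'}}} .$$
The arithmetic–geometric mean inequality and (3) give $2\|Y\|_2\le\Delta$. By construction,
$$\sigma_p+Y^2=(\sqrt\rho+Y)^2 .$$

Let $\mathcal H$ be the Hilbert space of the source and $K$ the number of points. Define $S:\mathbb C^K\to\mathcal H$ by $Se_l=\sqrt{p_l}\,|x_{(l)}\rangle$, so that $SS^\dagger=\sigma_p$. By polar decomposition, there is an operator $\Omega:\mathbb C^K\oplus\mathcal H\oplus\mathcal H\to\mathcal H$ with
$$\Omega\Omega^\dagger=1,\qquad[\,S\ \ Y\ \ 0\,]=(\sqrt\rho+Y)\,\Omega .$$
The third summand is used to cover the kernel of $\sqrt\rho+Y$.

Put $\Psi=\sqrt\rho\,\Omega$, $\Psi_0=[\,S\ \ 0\ \ 0\,]$ and $\Theta=\Psi-\Psi_0$. Then $\Psi\Psi^\dagger=\rho$ and $\|\Theta\|_2\le2\|Y\|_2\le\Delta$. In particular, $p$ has total mass at most $4$.

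Let $E_l$ project onto $e_l$ for $l\ge2$, and let $E_1=1-\sum_{l\ge2}E_l$. Define the ensemble by $p_l'\hat\rho_l=\Psi E_l\Psi^\dagger$. We have $\sqrt{p'_l}=\|\Psi E_l\|_2$ and $\sqrt{p_l}=\|\Psi_0E_l\|_2$, so
$$d_H^2(p',p)\le\sum_l\|\Theta E_l\|_2^2\le\Delta^2 .$$

The operator $\hat n_{x_{(l)}}$ annihilates $\Psi_0E_l$. Therefore
$$\sum_lp_l'\operatorname{Tr}[\hat\rho_l\,\hat n_{x_{(l)}}]=\sum_l\big\|\hat n_{x_{(l)}}^{1/2}\,\Theta E_l\big\|_2^2\le2\|\hat n_0^{1/2}\Theta\|_2^2+CT\Delta^2 .$$
For any threshold $k$,
$$\|\hat n_0^{1/2}\Theta\|_2^2\le k\Delta^2+2\operatorname{Tr}\big[(\rho+\sigma_p)\,\hat n_0\mathbf 1_{\hat n_0>k}\big].$$
The points lie in $\mathcal K$, so $\operatorname{Tr}[(\rho+\sigma_p)e^{c\hat n_0}]\le e^{CT}$ for small $c$. For a suitable $k=O(T)$, the last trace is thus at most $e^{-T}\le\Delta^2$. ∎

### A.3 Proof of Lemma 4

Fix $t$. By (11), $G$ is annihilated by the operator
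$$\mathcal L=(1-\omega)(1+\omega)^2\partial_\omega-\omega(1+\omega)-2t(1-\omega).$$
On monomials,
$$\mathcal L\omega^k=k\omega^{k-1}+(k-2t)\omega^k+(2t-k-1)\omega^{k+1}-(k+1)\omega^{k+2}.$$
Hence the partial sum $G_m=\sum_{k\le m}g_k\omega^k$ satisfies
$$\mathcal LG_m=-(m+1)g_{m+1}\omega^m+\big[(2t-m-1)g_m-mg_{m-1}\big]\omega^{m+1}-(m+1)g_m\omega^{m+2}.$$

The recurrence $\sqrt2\,x\psi_m=\sqrt{m+1}\,\psi_{m+1}+\sqrt m\,\psi_{m-1}$ implies $2tg_m\le2(m+1)g_{m+1}+2mg_{m-1}$. So, for $|\omega|\le1$,
$$|\mathcal LG_m|\le3(m+1)|\omega|^m(g_{m-1}+g_m+g_{m+1}).$$

Since $G_m(0)=G(0)$, variation of constants gives
$$G_m(-\varrho)-G(-\varrho)=\int_0^{-\varrho}\frac{G(-\varrho)}{G(\omega)}\,\frac{\mathcal LG_m(\omega)}{(1-\omega)(1+\omega)^2}\,d\omega .$$
On $[-\varrho,0]$, the first fraction is at most $(1-\varrho)^{-1/2}$, and the denominator of the second is at least $(1-\varrho)^2$. Integrating proves the lemma. ∎
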